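# EXPONENTIAL INEQUALITIES AND RELATIVE STABILITY FOR VARIABLE KERNEL ESTIMATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the $L_1$ error of the variable kernel density estimate in $R^d$ whose smoothing factors are $k$-th nearest neighbor distances. For every density and every integrable kernel, the error has Gaussian tails about its mean with a variance factor of order $k/n$, where bounded differences give $k^2/n$. For radially nonincreasing Lipschitz kernels with light tails, we prove two more results. The order $k/n$ is best possible for $k\le n/4$. And when $k/n\to0$, the ratio of the error to its mean tends to one in probability for all densities if and only if $d\ge3$ or $k=o(n^{2/3})$.

## 1. Introduction.

McDiarmid (1989) proved that a function $Z$ of $n$ independent random variables, each of which can change it by at most $c$, satisfies
$$\mathbb P\{|Z-\mathbb EZ|\ge t\}\le 2e^{-2t^2/(nc^2)},\quad t>0 .$$
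Devroye (1991) applied this to the $L_1$ error $J_n=\int|f_n-f|$ of several density estimates. For the standard kernel estimate, the variance is $O(1/n)$, and under the usual conditions on the smoothing factor the estimate is *relatively stable*: $J_n/\mathbb EJ_n\to1$ in probability for all $f$ (see also Devroye, 1988).

Section 4.6 of the 1991 paper treats the estimate of Breiman, Meisel and Purcell (1977),
$$f_n=\frac1n\sum_{i=1}^nK_i,\qquad K_i(x)=H_i^{-d}K\Big(\frac{x-X_i}{H_i}\Big).$$
Here $X_1,\dots,X_n$ are i.i.d. with density $f$ on $R^d$, and $H_i$ is the distance from $X_i$ to its $k$-th nearest neighbor, $1\le k<n$. The consistency of this estimate was studied by Devroye (1985). One data point influences $O(k)$ of the $H_i$, so that $\mathbb V\{J_n\}=O(k^2/n)$, and it is noted there that this yields relative stability for suitable $k$. The bound is void for $k\ge\sqrt n$. For which $k$ is the estimate in fact relatively stable?

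We answer this question for *regular* kernels. These are the Lipschitz densities that are nonincreasing functions of $|u|$ and satisfy $K(u)+|u||\nabla K(u)|=O(|u|^{-5d})$. The normal and Epanechnikov kernels, at any scale, are regular; the uniform kernel is not. If $K$ is regular and $k/n\to0$, the estimate is relatively stable for all $f$ if and only if
$$d\ge3\qquad\text{or}\qquad k=o(n^{2/3}).$$
Otherwise, stability fails for most densities in the sense of Baire category (Theorem 4).

Two new inequalities lead to this result. Theorem 1 replaces $k^2$ by $k$ in the exponential bound, for all densities and for a large class of nearest neighbor statistics. For the $L_1$ error with a regular kernel and $k\le n/4$, this order is exact (Theorem 2). Theorem 3 bounds the variance of that error in terms of its mean.

The distribution-free exponential bounds known to us for such statistics have $k^2$ in the exponent (Devroye, 1991; Devroye, Györfi and Lugosi, 1996, Theorem 24.4; Celisse and Mary-Huard, 2018). A second moment bound of order $k/n$ is known for one particular sum, the deleted error estimate (Rogers and Wagner, 1978). The $L_1$ error is not a sum of local terms. Our method is to resample entire regions of space, chosen so that a region holding about $k$ points has no more influence than a single point.

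We write $\epsilon=k/n$, $\mu$ for the measure with density $f$, $N(A)$ for the number of data points in $A$, and $B(x,r)$ for a closed ball. We put $B_i=B(X_i,H_i)$. Distance ties have probability zero and are ignored. Unless stated otherwise, $c$ and $C$ are positive constants that depend only upon $d$ and, from section 4 on, upon $K$. They may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

## 2. Resampling two cells at a time.

Let $\Gamma_1,\dots,\Gamma_m$, $m\ge2$, partition $R^d$ into cells of probability $1/m$. For $j<l$, replace each data point in $\Gamma_j\cup\Gamma_l$ by an independent draw from $\mu$ conditioned on that set. If $Z$ is a bounded function of the sample, let $Z_{jl}$ be its value on the new sample, and define
$$V=\frac2m\sum_{j<l}(Z-Z_{jl})_+^2 .$$
For $F>0$, put $\operatorname{Ent}F=\mathbb E\{F\log F\}-\mathbb EF\log\mathbb EF$.

LEMMA 1. *We have $\mathbb V\{Z\}\le\mathbb EV$. If $\lambda>0$, and moving one data point changes $F=e^{\lambda Z}$ by a factor of at most $\Lambda$, then*
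$$\operatorname{Ent}F\le\Lambda\lambda^2\,\mathbb E\{FV\}.$$

The passage from one point to $n$ points is that of Bristiel and Caputo (2021, Theorem 1.4); for the variance, see also Quattropani and Sau (2023). Their entropy constant for pairs of cells loses a factor $\log m$, which the condition on $F$ removes.

PROOF. Let $\Phi(u)$ be $u^2$ or $u\log u$. For a conditional expectation $T$, the functional $D(T,F)=\mathbb E\Phi(F)-\mathbb E\Phi(TF)$ is convex in $F$, by the convexity of variance and entropy.

First let $u$ be a function of one point, with conditional mean $u_j$ and conditional variance $s_j^2$ on $\Gamma_j$. Let $T^{jl}$ average $u$ over $\Gamma_j\cup\Gamma_l$ and leave it unchanged elsewhere. Then
$$\mathbb V\{u\}=\frac1m\sum_js_j^2+\frac1{m^2}\sum_{j<l}(u_j-u_l)^2,\qquad \mathbb E(u-T^{jl}u)^2=\frac{s_j^2+s_l^2}m+\frac{(u_j-u_l)^2}{2m}.$$
For $\Phi(u)=u^2$, this gives, with $\Lambda=1$,
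$$D(\mathbb E,u)\le\frac{2\Lambda}m\sum_{j<l}D(T^{jl},u).\tag{1}$$
For $\Phi(u)=u\log u$ and $\alpha\le u\le\Lambda\alpha$, Taylor's formula places $D(T,u)$ between $\mathbb E(u-Tu)^2/(2\Lambda\alpha)$ and $\mathbb E(u-Tu)^2/(2\alpha)$. So (1) holds again.

Now let $E_i$ and $T_i$ denote $\mathbb E$ and $T^{jl}$ acting on the $i$-th point. Put $F_i=E_{i+1}\cdots E_nF$ and $G_i=T_{i+1}\cdots T_nF$. Since $F_i=E_{i+1}\cdots E_nG_i$, convexity gives
$$\sum_iD(T_i,F_i)\le\sum_iD(T_i,G_i)=D(T_1\cdots T_n,F).$$
Also, $D(\mathbb E,F)=\sum_iD(E_i,F_i)$. Applying (1) to each $F_i$ as a function of the $i$-th point, we see that (1) holds for functions of the whole sample, with $T_1\cdots T_n$ in place of $T^{jl}$.

For the variance, $D(T_1\cdots T_n,Z)=\mathbb E(Z-Z_{jl})_+^2$. For the entropy, Jensen's inequality and the exchangeability of $Z$ and $Z_{jl}$ give
$$D(T_1\cdots T_n,F)\le\lambda\,\mathbb E\{(Z-Z_{jl})_+(e^{\lambda Z}-e^{\lambda Z_{jl}})\}\le\lambda^2\,\mathbb E\{F(Z-Z_{jl})_+^2\}.\quad\square$$

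## 3. An exponential inequality for nearest neighbor statistics.

The *neighborhood* of $X_i$ consists of $X_i$ and the set of its $k$ nearest neighbors.

THEOREM 1. *Let $Z$ be a function of the sample. Assume that its values on any two samples differ by at most $1/n$ times the number of indices $i$ at which the neighborhoods differ. Then, for all $f$, all $1\le k<n$ and all real $\lambda$,*
$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{C\lambda^2k/n}.$$
*Consequently, $\mathbb V\{Z\}\le2Ck/n$ and*
$$\mathbb P\{|Z-\mathbb EZ|\ge t\}\le2e^{-nt^2/(4Ck)},\quad t>0.$$

The proof needs two geometric lemmas. A *ring* is a set $A=\{y:s\le|y-z|\le R\}$, where $0\le s\le R\le\infty$. Its *enlargement* is $A^*=\{y:s/4\le|y-z|\le4R\}$. When $s=R=0$, the first lemma is that of Stone (1977).

LEMMA 2. *For any ring $A$, at most $Ck+N(A^*)$ of the balls $B_i$ meet $A$.*

PROOF. If more than $k$ data points have $|X_i-z|<s/4$, each of them has $H_i<s/2$, and its ball misses $A$. So these points contribute at most $k$.

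Cover $R^d$ by $C$ cones with apex $z$ in which all angles are at most $1/2$. In one cone, consider the points with $|X_i-z|>4R$ whose balls meet $A$. Let $X_i$ be the farthest, at distance $t$ from $z$. Any other one, at distance $u$ from $z$, is within distance $t-u+u/2<t-R\le H_i$ of $X_i$. So there are at most $k$ of them. □

For $0<p<1$, let $r(x)$ be the smallest radius with $\mu(B(x,r(x)))=p$. This function is positive and 1-Lipschitz, and tends to infinity with $|x|$. The next lemma is similar in spirit to the decompositions of Har-Peled and Kumar (2014).

LEMMA 3. *The space $R^d$ is covered by $m\le C/p$ rings $A_a$, with outer radii $R_a$, such that*

*(a) $\mu(A_a^*)\le Cp$;*

*(b) $r\le CR_a$ on $A_a$;*

*(c) for each $t>0$, a ball of radius $t$ meets at most $C$ rings with $R_a\ge t$.*

PROOF. Select disjoint balls $B(z,r(z))$ for as long as possible, each with radius at most twice the infimum of the radii still available. This gives a set $\mathcal Z$ of at most $1/p$ centers. The first selected ball that meets $B(x,r(x))$ has radius at most $2r(x)$. Hence
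$$\delta(x)\overset{\rm def}=\operatorname{dist}(x,\mathcal Z)\le3r(x).$$

Number $\mathcal Z$ so that each $z_i$ is farthest from its predecessors (Gonzalez, 1985), and let $\ell_i$ be its distance to them, with $\ell_1=\infty$. Then $\ell_i\ge r(z_i)$. The $z_i$ with $\ell_i\ge t$ are $t$-separated, and every point of $\mathcal Z$ is at distance less than $t$ from one of them.

A *shell* is a set $S=\{\tau\le|y-z_i|\le2\tau\}$ whose scale satisfies $\tau=2^jr(z_i)/4\le2\ell_i$ for an integer $j\ge0$. We have $r\le12\tau$ on $B(z_i,8\tau)$. Separation implies:

(∗) For each $L$, the number of shells with $t/L\le\tau\le Lt$ and $|z_i-x|\le Lt$ is bounded uniformly in $x$ and $t$.

Every $y\notin\mathcal Z$ is within $2\delta(y)$ of some $z_i$ with $\ell_i\ge\delta(y)$. So every $y$ lies in a ball $B(z_i,r(z_i)/4)$, or in a shell with $\tau\le2\delta(y)\le6r(y)$.

Call a shell *crowded* if $\{\tau/8\le|y-z_i|\le16\tau\}$ meets $\mathcal Z$. In that case, some $z_l\ne z_i$ has $\ell_l\ge\tau/16$ and $|z_l-z_i|\le17\tau$. The later of $z_i$ and $z_l$, say $z_h$, has $\tau/16\le\ell_h\le17\tau$. By (∗), each $h$ arises from at most $C$ shells. So at most $C/p$ shells are crowded.

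If $S$ is not crowded, then $\delta\ge\tau/8$ on $S^*$, and thus $r\asymp\tau$ there. It follows that $\mu(S^*)\le Cp$. By (∗), these sets $S^*$ have bounded overlap, so $\sum\mu(S^*)\le C$.

We use three kinds of rings.

1. We take the balls $B(z_i,r(z_i)/4)$.
2. For each crowded shell, we cover its points with $r(y)\ge\tau/6$ by at most $C$ balls of radius $\tau/24$ centered at such points.
3. The uncrowded shells form at most $C/p$ runs of consecutive concentric shells. Going outward, we cut each run whenever the sum of the $\mu(S^*)$ since the last cut reaches $p$. Each resulting segment is a ring.

These are at most $C/p$ rings. They cover $R^d$ and satisfy (a) and (b).

For (c), associate a ring of the first kind with the innermost shell about its center, one of the second kind with its crowded shell, and one of the third kind with all its shells. Each shell is associated with at most $C$ rings. Suppose that a ring with $R_a\ge t$ meets $B(x,t)$. Then it has an associated shell and a point $y$ with
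$$\tau\ge t/2,\qquad|y-x|\le3t,\qquad|y-z_i|\le3\tau,\qquad r(y)\asymp\tau.$$
For the first two kinds, take any meeting point. For the third, move the meeting point radially outward, if necessary, into the first shell with $2\tau\ge t$. The Lipschitz property now gives $\tau\asymp t+r(x)$, and (∗) applies. □

Assume that $\epsilon\le1/32$, and take $p=16\epsilon$. We may suppose that $m\ge2$, by repeating a ring. We now turn the rings into cells.

Choose disjoint subsets of the rings that cover $R^d$. Each has probability at most $C/m$. Order them so that the sum of the first $j$ probabilities stays within $C/m$ of $j/m$. This is done by taking next a set of probability at most $1/m$ when the sum is ahead, and one of probability at least $1/m$ otherwise. Cutting this list at the multiples of $1/m$ gives cells $\Gamma_1,\dots,\Gamma_m$ of probability $1/m$. Each cell uses at most $C$ rings, and each ring is used by at most $C$ cells.

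Write $a\sim jl$ if $A_a$ is used by $\Gamma_j$ or $\Gamma_l$. For any numbers $W_a$,
$$\frac2m\sum_{j<l}\Big(\sum_{a\sim jl}W_a\Big)^2\le C\sum_aW_a^2 .\tag{2}$$
Finally, put $I_a=\{i:B_i\cap A_a\neq\emptyset\}$.

PROOF OF THEOREM 1. The range of $Z$ has length at most one. Hoeffding's lemma settles the case $\epsilon>1/32$, and the case $|\lambda|>1/\epsilon$ is trivial. By symmetry, we may assume that $0<\lambda\le1/\epsilon$.

If data points are moved only within a set $U$, the neighborhood of $X_i$ is unchanged whenever $B_i$ misses $U$. By Lemma 2, moving one point thus changes $Z$ by at most $C\epsilon$. So $F=e^{\lambda Z}$ changes by a factor of at most $\Lambda=e^C$. For the same reason, $|Z-Z_{jl}|\le\sum_{a\sim jl}|I_a|/n$. Lemmas 1 and 2, with (2), give
$$\operatorname{Ent}F\le\frac{C\lambda^2}{n^2}\sum_a\mathbb E\{F\,(k+N(A_a^*))^2\}.$$
Since $F\le\Lambda E_iF$ and $F\le\Lambda^2E_iE_jF$,
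$$\mathbb E\{F\,N(A_a^*)^2\}\le\big(\Lambda n\mu(A_a^*)+\Lambda^2n^2\mu(A_a^*)^2\big)\mathbb EF\le Ck^2\,\mathbb EF .$$
As $m\le C/\epsilon$, we obtain $\operatorname{Ent}F\le C\lambda^2\epsilon\,\mathbb EF$. Equivalently, the derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda Z}$ is at most $C\epsilon$. Integration from zero proves the first claim; this is Herbst's argument (Boucheron, Lugosi and Massart, 2013). The other claims follow by letting $\lambda\to0$ and by Chernoff's method. □

REMARK 1. For any integrable kernel, Theorem 1 applies to $J_n/(2\int|K|)$:
$$\mathbb P\{|J_n-\mathbb EJ_n|\ge t\}\le2\exp\Big(-\frac{nt^2}{Ck\,(\int|K|)^2}\Big).$$
This remains true if $H_i$ is any positive function of the neighborhood of $X_i$.

## 4. Inequalities for the variance.

From here on, $K$ is regular.

**4.1. The worst case.** The factor $k$ in Theorem 1 cannot be reduced.

THEOREM 2. *For $1\le k\le n/4$,*
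$$c\,\frac kn\le\sup_f\mathbb V\{J_n\}\le C\,\frac kn .$$

The lower bound comes from narrow peaks, which the estimate sees only when they hold more than $k$ points. Let $\mathcal L$ be the set of integers $\ell$ with $|\ell-4k|<3\sqrt k$. These satisfy $k<\ell<7k$. By Chebyshev's inequality, a binomial $(n,4\epsilon)$ variable lies in $\mathcal L$ with probability at least $5/9$.

LEMMA 4. *There is a constant $c_0>0$, and for each $k$ a density $\gamma$ with compact support, with the following property. For $\ell\in\mathcal L$, let $K_1,\dots,K_\ell$ be the kernels computed from a sample of size $\ell$ from $\gamma$, and put $\Omega_\ell=\int\min(4\gamma,k^{-1}\sum_iK_i)$. Then*
$$\mathbb P\{|\Omega_\ell-x|\ge c_0\}\ge c_0\quad\text{for all real }x.$$

PROOF. Let $M$ be a large integer. Spread probability $3/4$ uniformly over the set $\{0,1/M,\dots,(M-1)/M\}^d+[0,M^{-2}]^d$. Spread probability $1/4$ uniformly over a ball $P$ of radius $1/M$, at distance at least 3 from the unit cube. The number $L$ of points in $P$ is binomial $(\ell,1/4)$. Both $\{L\le k\}$ and $\{k<L\le2k\}$ have probability at least $c$. This follows from the central limit theorem for large $k$, and from $\ell>k$ for the finitely many remaining cases.

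If $L\le k$, the points in $P$ have $H_i\ge1$. The distances between the other points stay bounded away from zero in probability as $M\to\infty$, because their law tends to the uniform law on the cube. The volume of the support of $\gamma$ tends to zero. Hence $\Omega_\ell\to0$ in probability on this event.

If $k<L\le2k$, the points in $P$ have $H_i\le2/M$. By Markov's inequality, each has $H_i<1/(8M)$ with probability at most $2\cdot8^{-d}\le1/4$. So with conditional probability at least $1/2$, at least half of them have $H_i\ge1/(8M)$. Each such kernel is bounded by $CM^d$ and gives mass at least $c$ to $P$. Their sum, divided by $k$, is then at most $C\gamma$ on $P$ and has integral at least $c/2$ there. Thus $\Omega_\ell\ge c$, for a constant $c$ that does not depend upon $k$ or $M$. Now take $M$ large enough. □

PROOF OF THEOREM 2. The upper bound follows from Theorem 1. For the lower bound, let $f$ be a mixture of $m=\lfloor n/(4k)\rfloor$ translates of $\gamma$ with weight $4\epsilon$ each, and one more translate with the remaining weight. Let the distances between the translates tend to infinity.

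Then $J_n=2-2\int\min(f,f_n)$ converges boundedly to 2 plus a sum of terms, each depending only upon the points drawn from one translate. The term is zero if there are at most $k$ such points. For a translate of weight $4\epsilon$ with $\ell\in\mathcal L$ points, it is $-2\epsilon\Omega_\ell$. Given the numbers of points, the terms are independent. The limiting variance is therefore at least $m\cdot\frac59\cdot4\epsilon^2c_0^3\ge c\epsilon$. □

**4.2. A bound in terms of the mean.** The densities just constructed have a large error. When the error is small, so is the variance.

THEOREM 3. *Let $q=\max(d,2)$. For all $f$ and all $1\le k<n$,*
$$\mathbb V\{J_n\}\le C\,\frac kn\,(\mathbb EJ_n)^{2/q}+Cn^{d+2}e^{-k}.$$

PROOF. Since $0\le J_n\le2$, we may assume that $\epsilon\le1/32$. We use the rings and cells of section 3, and put $\xi=(f_n-f)_+$ and $Z=\int\xi=J_n/2$.

*Good samples.* Call the sample good if every ball $B(y,r(y))$ holds more than $k$ points, and $N(A_a^*)\le Ck$ for all $a$. For a class of sets with shatter coefficient $s(\cdot)$, the relative Vapnik-Chervonenkis inequality (Anthony and Shawe-Taylor, 1993) states that
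$$\mathbb P\Big\{\sup_B\frac{\mu(B)-N(B)/n}{\sqrt{\mu(B)}}>u\Big\}\le4s(2n)e^{-nu^2/4}.$$
For balls, $s(2n)\le(2n+1)^{d+1}$. Take $u=\sqrt p/2$, and use Chernoff's bound for the $N(A_a^*)$. The sample is then good except with probability $Cn^{d+1}e^{-k}$. A good sample has $|I_a|\le Ck$ for all $a$, and
$$H_i\le|X_i-y|+r(y)\quad\text{for all }i\text{ and }y.\tag{3}$$

*Counting.* Take a maximal family of disjoint balls $B(y_b,r_b/40)$, where $r_b=r(y_b)$. As $r$ is 1-Lipschitz, $R^d$ can be partitioned into sets $Q_b\subset B(y_b,r_b/16)$, and the balls $D_b=B(y_b,r_b/2)$ have bounded overlap. For a good sample, $X_i\in Q_b$ implies $H_i\le17r_b/16$ and $B_i\subset B(y_b,2r_b)$. Define
$$\nu_{ab}=\frac1k\,\#\{i\in I_a:X_i\in Q_b\},\qquad\rho_{ab}=\min(1,R_a/r_b).$$
Then $\sum_b\nu_{ab}\le C$. We consider only pairs $(a,b)$ with $\nu_{ab}>0$.

By Lemma 3(b), there is a dyadic constant $\rho_0\le1/2$ such that $\rho_{ab}\le\rho_0$ implies $r\le r_b/4$ on $A_a$. Call a pair *near* if $\rho_{ab}>\rho_0$, and *far* otherwise. A far pair has *class* $\rho$ if $\rho$ is dyadic and $\rho/2<\rho_{ab}\le\rho$. We claim:

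(i) Each $a$ belongs to at most $C$ pairs of class $\rho$.

(ii) Each $b$ belongs to at most $C$ near pairs, and to at most $C\rho^{1-d}$ pairs of class $\rho$.

In (i), $r_b\asymp R_a/\rho$ and $y_b$ is within $3r_b$ of the center of $A_a$, so disjointness gives the claim. The first part of (ii) follows from Lemma 3(c).

For the second part, put $\omega(y)=\min_{i:X_i\in Q_b}(|y-X_i|-H_i)$. This function is 1-Lipschitz. Outside $B(y_b,r_b/4)$, it increases at rate at least $1/2$ along rays from $y_b$. If $(a,b)$ has class $\rho$, then by (3), $A_a$ contains a point $y$ with
$$-C\rho r_b\le\omega(y)\le0,\qquad3r_b/4\le|y-y_b|\le2r_b .$$
In polar coordinates, we see that the $\rho r_b/4$-neighborhood of the set of all such $y$ has volume at most $C\rho r_b^d$. That set is thus covered by $C\rho^{1-d}$ balls of radius $\rho r_b/2$. Lemma 3(c) completes the proof of (ii).

*The change in one kernel.* Resample $U=\Gamma_j\cup\Gamma_l$, and mark the new quantities with primes. Assume that both samples are good, and put $g_i=(K_i-K_i')_+$. We assign to each $i$ with $g_i\ne0$ a ring $a\sim jl$ with $i\in I_a$ such that, if $X_i\in Q_b$,
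$$\int g_i\le C\rho_{ab},\qquad g_i(y)\le C\rho_{ab}\,r_b^{-d}\Big(1+\frac{|y-y_b|}{r_b}\Big)^{-5d}\quad\text{for }y\notin D_b.\tag{4}$$
For a near pair, (4) follows from $g_i\le K_i$ and $H_i\le2r_b$.

If $X_i\in U$, take a ring $a\sim jl$ containing $X_i$. The pair is near, since $r(X_i)>r_b/4$. Otherwise, $H_i\ne H_i'$, so the smaller of the two balls contains a point $y\in U$. Take a ring $a\sim jl$ containing $y$. Applying (3) to both samples gives $|H_i-H_i'|\le r(y)\le CR_a$. If the pair is far, then
$$\min(H_i,H_i')\ge|X_i-y|\ge r(X_i)-r(y)\ge r_b/2 .$$
Both smoothing factors are then of order $r_b$, and (4) follows by differentiating the kernel with respect to its smoothing factor.

*The change in $Z$.* Let $g_{ab}$ be $1/n$ times the sum of the $g_i$ assigned to $a$ with $X_i\in Q_b$. Then
$$Z-Z_{jl}\le\int\min\big(\xi,(f_n-f_n')_+\big)\le\sum_{a\sim jl}\sum_b\int\min(\xi,g_{ab}).$$
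Let $\mathcal M$ be the Hardy-Littlewood maximal operator, which is bounded on $L_{4/3}$ (Stein, 1970). Put
$$\xi^*=\big(\mathcal M(\xi^{3/4})\big)^{4/3}\ge\xi,\qquad\xi_b=\frac1\epsilon\int_{D_b}\xi^*,\qquad\text{so that}\quad\sum_b\xi_b\le\frac{CZ}\epsilon .$$
We bound $\min(\xi,g_{ab})$ by $\xi^{3/4}g_{ab}^{1/4}$. On $D_b$, we use Hölder's inequality and the first part of (4). Off $D_b$, we use the second part of (4) and
$$\int\xi^{3/4}(y)\Big(1+\frac{|y-y_b|}{r_b}\Big)^{-5d/4}dy\le Cr_b^d\inf_{D_b}\mathcal M(\xi^{3/4})\le Cr_b^{d/4}(\epsilon\xi_b)^{3/4}.$$
Together with $\int g_{ab}\le C\epsilon\nu_{ab}\rho_{ab}$, this gives
$$Z-Z_{jl}\le C\epsilon\sum_{a\sim jl}w_a,\qquad w_a=\sum_b\min\big(\nu_{ab}\rho_{ab},\ \xi_b^{3/4}(\nu_{ab}\rho_{ab})^{1/4}\big).\tag{5}$$
The $w_a$ depend only upon the original sample.

*Summation.* Write $w_a=w_a'+w_a''$, separating near and far pairs. By Hölder's inequality, $w_a'\le C\min(1,(\sum\xi_b)^{3/4})$, where the sum is over the near pairs containing $a$. As $q>4/3$, (ii) gives $\sum_a(w_a')^q\le C\sum_b\xi_b$.

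Next, let $v_a$ be the maximum of $\min(\rho_{ab},\xi_b^{2/3}\rho_{ab}^{1/3})$ over the far pairs containing $a$. The terms of $w_a''$ with $\rho_{ab}\le v_a$ are at most $C\rho_{ab}$. The others are at most $Cv_a^{9/8}\rho_{ab}^{-1/8}$. By (i), summing two geometric series gives $w_a''\le Cv_a$. By (ii) and $\rho^{1-d}\le\rho^{1-q}$,
$$\sum_av_a^q\le C\sum_b\sum_{\rho\text{ dyadic}}\min\Big(\rho,\ \xi_b(\xi_b/\rho)^{2q/3-1}\Big)\le C\sum_b\xi_b .$$
Thus $\sum_aw_a^q\le CZ/\epsilon$. Since $m\le C/\epsilon$, Hölder's inequality yields
$$\epsilon^2\sum_aw_a^2\le C\epsilon^2m^{1-2/q}(Z/\epsilon)^{2/q}\le C\epsilon Z^{2/q}.$$
Combine this with (2), (5), Lemma 1 and Jensen's inequality. The cases in which one of the two samples is not good contribute at most $Cmn^{d+1}e^{-k}$ to $\mathbb EV$, and $m\le Cn$. □

## 5. Relative stability.

Note that $\mathbb EJ_n>0$, since the mean of the density $f_n$ is the sample mean, which is not constant.

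THEOREM 4. *Let $K$ be regular, and let $k=k_n\ge1$ satisfy $k/n\to0$.*

*(a) If $d\ge3$ or $k=o(n^{2/3})$, then for every density $f$,*
$$\mathbb E\Big(\frac{J_n}{\mathbb EJ_n}-1\Big)^2\to0 .$$

*(b) If $d\le2$ and $\limsup k/n^{2/3}>0$, there is a dense $G_\delta$ set of densities, in the $L_1$ metric, for which $J_n/\mathbb EJ_n$ does not tend to one in probability.*

A single peak can move $J_n$ by about $k/n$. The matter is therefore decided by whether $\mathbb EJ_n$ must be much larger than $k/n$.

**5.1. Lower bounds for the expected error.** In this subsection, constants may also depend upon $f$.

LEMMA 5. *For every $f$ and all sufficiently small $\epsilon$, we have $\mathbb EJ_n\ge ck^{-1/2}-C\epsilon$. If $d\ge3$, we also have $\mathbb EJ_n\ge c\epsilon^{2/d}$.*

PROOF. Choose $\alpha>0$ such that $\{\alpha<f<2\alpha\}$ has positive measure. Fix an odd integer $w>8\sqrt d$, put $L=16w^d$, and define $s$ by $\alpha s^d=L\epsilon$. Partition $R^d$ into cubes of side $ws$, and each cube into $w^d$ subcubes of side $s$. By Lebesgue's differentiation theorem, for small $\epsilon$ there are $m\ge c/\epsilon$ cubes $Q_1,\dots,Q_m$ all of whose subcubes have probability between $L\epsilon$ and $2L\epsilon$. Let $Q_a^0$ be the central subcube of $Q_a$. For $a<m$, define
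$$T_a=\frac1n\sum_{i:X_i\notin Q_m}\int_{Q_a}K_i .$$

Condition on the data outside $Q_a^0\cup Q_m^0$. By Chebyshev's inequality, with probability at least $1/2$, this union and every noncentral subcube of $Q_a$ and $Q_m$ hold more than $k$ points. Assume that this is so.

A point $x\notin Q_a$ is closer to all of some noncentral subcube of $Q_a$ than to $Q_a^0$. To see this, take the subcube containing the point at distance $3\sqrt d\,s$ from the center of $Q_a$ in the direction of $x$. So the data in $Q_a^0$ do not affect the kernels centered outside $Q_a$. The same holds for $Q_m$. Hence $T_a$ is a function of the data in $Q_a^0$ alone.

Adding a point to $Q_a^0$ can only shrink the kernels centered in $Q_a$. This does not decrease their mass in $Q_a$, since $Q_a$ is convex. The new point has smoothing factor at most $2\sqrt d\,s$, so its kernel gives $Q_a$ mass at least $\int_{|u|\le1}K>0$. Thus $T_a$ increases by at least $c/n$.

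The data in $Q_a^0$ are the first $B$ terms of an i.i.d. sequence, where $B$ is an independent binomial variable with more than $k$ trials and success probability in $[1/3,2/3]$. Fix the sequence, and compare $B$ with an independent copy $B'$. Since $\mathbb E|B-B'|\ge c\sqrt k$, we obtain $\mathbb E|T_a-\mu(Q_a)|\ge c\sqrt k/n$. The kernels omitted from the $T_a$ have total mass $N(Q_m)/n$. Therefore
$$\mathbb EJ_n\ge\sum_{a<m}\mathbb E|T_a-\mu(Q_a)|-\mu(Q_m)\ge ck^{-1/2}-C\epsilon .$$

For $d\ge3$, the function $\psi(x)=(1+|x|^2)^{1-d/2}$ takes values in $(0,1]$, and
$$\Delta\psi=-d(d-2)(1+|x|^2)^{-1-d/2}<0 .$$
Its spherical means decrease with the radius. So $\psi(X_1)-\int\psi K_1$ is always nonnegative, and it is at least $c\min(H_1,1)^2$ when $X_1$ lies in a fixed bounded set. Choose such a set, of positive probability, on which $\mathcal Mf$ is bounded. For $X_1$ in this set, Markov's inequality gives $\mathbb P\{H_1\le t\mid X_1\}\le Ct^d/\epsilon$. Hence
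$$\mathbb EJ_n\ge\mathbb E\int\psi\,(f-f_n)=\mathbb E\Big\{\psi(X_1)-\int\psi K_1\Big\}\ge c\epsilon^{2/d}.\quad\square$$

PROOF OF THEOREM 4(a). For those $n$ with $k\le n^{1/4}$, Theorem 1 and Lemma 5 give $\mathbb V\{J_n\}/(\mathbb EJ_n)^2\le Ck^2/n\to0$. For the other $n$, the last term in Theorem 3 is negligible, because Lemma 5 bounds $\mathbb EJ_n$ from below by a power of $n$. If $d\le2$, the ratio is then at most
$$C\epsilon/\mathbb EJ_n+o(1)\le Ck^{3/2}/n+o(1).$$
If $d\ge3$, it is at most
$$C\epsilon\,(\mathbb EJ_n)^{2/d-2}+o(1)\le C\epsilon^{(1-2/d)^2}+o(1).\quad\square$$

**5.2. An upper bound in one and two dimensions.** Let $\mathcal F$ be the class of positive $C^\infty$ densities $g$ that equal $\alpha|x|^{-d-1}$, for some $\alpha>0$, outside a compact set. It is dense among all densities. In the next lemma, it is essential that $C$ does not depend upon $g$. For $d=2$, the proof uses the cancellation of bias behind the square root law of Abramson (1982).

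LEMMA 6. *Let $d\le2$ and $f=g\in\mathcal F$. For all $\epsilon\le\epsilon_0(g)$, we have $\mathbb EJ_n\le C(\epsilon+k^{-1/2})$.*

PROOF. Let $h(y)$ be the radius of the ball about $y$ of probability $\epsilon$, and write $K_{(y)}(x)=h(y)^{-d}K((x-y)/h(y))$. Fix a smooth radially nonincreasing function $\theta$, equal to one on the unit ball and to zero outside $B(0,2)$. Put $\theta_j(x)=\theta(2^{-j}x)$ and $m_j=\alpha2^{-j}$.

Choose $j_0$ such that $g(x)=\alpha|x|^{-d-1}$ for $|x|\ge2^{j_0-1}$. Let $j_1$ be the largest integer with $\epsilon/m_{j_1}\le\eta$, where $\eta$ is a small constant not depending upon $g$. For small $\epsilon$, we have $j_1>j_0$. Put $\Theta=\theta_{j_1}$. Then $\int(1-\Theta)g\le C\epsilon$.

For $y$ in the support of $\Theta$, we have $g\asymp g(y)$ on $B(y,2h(y))$. Indeed, $h(y)\le|y|/4$ there when $|y|\ge2^{j_0}$, and $h\to0$ uniformly on $B(0,2^{j_0})$. We compare $f_n$ with
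$$\tilde f=\frac1n\sum_i\Theta(X_i)K_{(X_i)}.$$

Given $X_1$, the variable $\mu(B_1)$ is beta $(k,n-k)$, with mean $\epsilon$ and variance at most $\epsilon^2/k$. On the support of $\Theta$,
$$\int|K_1-K_{(X_1)}|\le C\min\big(1,|H_1/h(X_1)-1|\big)\le C|\mu(B_1)-\epsilon|/\epsilon .$$
Hence $\mathbb E\int|f_n-\tilde f|\le C(\epsilon+k^{-1/2})$.

Form the partition $Q_b$ of section 4.2 with $h$ in place of $r$. At most $C/\epsilon$ of its sets meet the support of $\Theta$, since the corresponding disjoint balls have probability at least $c\epsilon$. The functions $K_{(y)}$, $y\in Q_b$, have a common majorant of integral at most $C$, and $\mu(Q_b)\le\epsilon$. The Cauchy-Schwarz inequality, applied for each $b$, gives
$$\mathbb E\int|\tilde f-\mathbb E\tilde f|\le\frac C\epsilon\sqrt{\frac\epsilon n}=\frac C{\sqrt k}.$$

It remains to bound the bias. For a smooth function $\vartheta$ with compact support, and small $\epsilon$, we claim that
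$$\Big\|\int\vartheta(y)g(y)K_{(y)}\,dy-\vartheta g-\kappa\,\epsilon^{2/d}\Delta(\vartheta g^{1-2/d})\Big\|_1\le C(g,\vartheta)\,\epsilon^{3/d}.\tag{6}$$
Here $\kappa$ depends only upon $K$, and $g$ matters only near the support of $\vartheta$.

To prove (6), put $s=\epsilon^{1/d}$ and $h(y)=s\varrho(y,s)$. Then $\varrho^d\int_{|u|\le1}g(y+s\varrho u)\,du=1$. By the implicit function theorem, $\varrho$ is smooth up to $s=0$, and $\varrho(y,0)$ is a constant multiple of $g(y)^{-1/d}$. For small $w\in R^d$, the image of the measure $\vartheta g\,dy$ under $y\mapsto y+\varrho(y,s)w$ has a compactly supported density that is smooth in all variables. Its Taylor expansion in $w$ is
$$\vartheta g-(w\cdot\nabla)(\vartheta g\varrho)+\tfrac12(w\cdot\nabla)^2(\vartheta g\varrho^2)+O(|w|^3),$$
with the remainder measured in total variation. The same estimate is trivial for $w$ bounded away from zero. Put $w=su$ and integrate against $K(u)\,du$. The linear term vanishes by symmetry. Replacing $\varrho(\cdot,s)$ by $\varrho(\cdot,0)$ in the quadratic term costs $O(s^3)$. This proves (6).

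Apply (6) to each term of $\Theta=\theta_{j_0}+\sum_{j_0<j\le j_1}(\theta_j-\theta_{j-1})$. The first remainder is $o(\epsilon)$. After rescaling space by $2^j$ and mass by $m_j$, the other terms all have the same $\vartheta$ and the same density $|x|^{-d-1}$, with $\epsilon/m_j\le\eta$ in place of $\epsilon$. Their remainders thus add up to at most
$$C\sum_{j\le j_1}m_j(\epsilon/m_j)^{3/d}\le C\epsilon .$$

The main terms add up to $\kappa\epsilon^{2/d}\Delta(\Theta g^{1-2/d})$. For $d=2$, this has $L_1$ norm $\kappa\epsilon\int|\Delta\theta|$. For $d=1$, its norm is at most $\kappa\epsilon^2(C/m_{j_1}+C(g))\le C\epsilon$ when $\epsilon$ is small. Hence $\int|\mathbb E\tilde f-g|\le C\epsilon$. □

**5.3. Unstable densities.**

PROOF OF THEOREM 4(b). Choose $\beta>0$ such that $k\ge\beta n^{2/3}$ for infinitely many $n$, and consider only these $n$. Then $k^{-1/2}\le\beta^{-3/2}\epsilon$. Constants may now depend upon $\beta$, but not upon $g$.

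Fix $g\in\mathcal F$, take $n$ large, and let $\gamma$ be as in Lemma 4. For $\sigma>0$, define
$$f_\sigma(x)=(1-4\epsilon)g(x)+4\epsilon\,\sigma^{-d}\gamma(x/\sigma).$$
A sample from $f_\sigma$ consists of $n-N$ points from $g$ and the points $\sigma Y_1,\dots,\sigma Y_N$. Here $N$ is binomial $(n,4\epsilon)$ and the $Y_i$ are drawn from $\gamma$. The event $\mathcal E=\{k<N\le n/2\}$ contains $\{N\in\mathcal L\}$. Its complement has probability at most $C/k+8\epsilon\le C\epsilon$.

Let $\sigma\to0$ on $\mathcal E$. The kernels of the points from $g$ converge in $L_1$ to kernels $\bar K_i$, computed with $N$ additional points at the origin. The other kernels are eventually rescaled copies of those computed from the $Y_i$ alone, and they concentrate at the origin. Therefore $J_n\to J'+J''$, where
$$J'=\int\Big|\frac1n\sum_i\bar K_i-(1-4\epsilon)g\Big|,\qquad J''=\frac Nn+4\epsilon-2\epsilon\,\Omega_N ,$$
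and $\Omega_N$ is defined as in Lemma 4. Given $N$, the variables $J'$ and $J''$ are independent. By Lemma 4, for all small $\sigma$,
$$\inf_x\mathbb P\{|J_n-x|\ge c_0\epsilon\}\ge c_0/2 .\tag{7}$$

By Lemma 2, the additional points at the origin alter at most $Ck$ kernels. If $\hat g$ is the estimate based only upon the $n-N\ge n/2$ points from $g$, then
$$J'\le C\epsilon+|N/n-4\epsilon|+\int|\hat g-g| .$$
Lemma 6 and $J_n\le2$ now show that $\mathbb EJ_n\le C\epsilon$ for all small $\sigma$. With (7), this gives
$$\Psi_n(f_\sigma)\overset{\rm def}=\mathbb E\min\Big(1,\Big|\frac{J_n}{\mathbb EJ_n}-1\Big|\Big)>c_1 ,$$
where $c_1>0$ depends upon neither $g$ nor $n$. Moreover, $\int|f_\sigma-g|\le8\epsilon\to0$.

Each $\Psi_n$ is continuous on the complete metric space of densities. Indeed, samples from $f$ and $f'$ can be coupled to coincide with probability at least $1-n\int|f-f'|$, and their errors then differ by at most $\int|f-f'|$. So for every $j$, the set $\{f:\Psi_n(f)>c_1\text{ for some }n\ge j\}$ is open. It is dense, because its closure contains $\mathcal F$. By Baire's theorem, the intersection of these sets is a dense $G_\delta$ set. On it, $\Psi_n(f)>c_1$ infinitely often. □

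REMARK 2. The bound of Lemma 6 is smallest when $k$ is of order $n^{2/3}$. In one and two dimensions, the choice of $k$ that balances its two terms is thus the first for which universal relative stability is lost.

REMARK 3. The proof for $d\ge3$ uses a bounded, strictly superharmonic function to force a bias much larger than $k/n$. No such function exists on the line or in the plane.
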